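\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\title{A note on a one-iteration proof of complexity\\
for trust regions with dynamic accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\boxit}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof.}\hspace{1.5mm}}{\hfill$\Box$\par\medskip}
\newcommand{\half}{\tfrac12}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\barf}{\overline{f}}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\klow}{\kappa_{\rm low}}
\newcommand{\tauS}{\tau_{\cal S}}
\newcommand{\tautot}{\tau_{\rm tot}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the ${\cal O}(\epsilon^{-2})$ complexity theorem of
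Gratton and Toint for TR1DA, a trust-region method using inexact function and
gradient values. The proof examines a single iteration: the claimed bound,
evaluated at the current iterate and radius, stays nonnegative and drops by at
least one. All explicit constants are recovered, once a misprinted subscript is
corrected. An example shows that the correction is necessary.
\end{abstract}

\section{Motivation and objectives}

An optimization method can save much effort by evaluating the objective function
and its gradient only as accurately as its progress requires. The TR1DA algorithm
of Gratton and Toint \cite{GT}, which builds on Carter \cite{Carter} and on Conn,
Gould and Toint \cite[Sections~8.4 and 10.6]{CGT00}, does so with a guarantee.
Theorem~A.6 of \cite{GT} bounds explicitly, by quantities of order
$\epsilon^{-2}$, the iterations and evaluations needed to bring the true gradient
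norm below $\epsilon$.

That theorem is derived from five lemmas, along the usual route for trust-region
methods (see \cite{GST} and \cite[Section~2.3]{CGT22}). One bounds the model
error, bounds all radii from below, sums the decreases over the successful
iterations, and counts the unsuccessful ones by a separate argument. Later
analyses keep this division, with inexact evaluations \cite{CGT20,CS} as well as
exact ones \cite{DHKO,RB}; see \cite{BCS} for a review of inexact oracles. Two
alternatives are known to us. The concise analysis of Curtis, Lubberts and
Robinson \cite{CLR} uses six lemmas and concerns a different method, in which
evaluations are exact and the radius is tied to the gradient norm. The stochastic
analyses of \cite{CMS,BCMS} use a potential $\nu f(x_k)+(1-\nu)\Delta_k^2$, where
$\Delta_k$ is the radius. Its weight $\nu$ must be tuned, and it leads to a term
in $\Delta_0^2\epsilon^{-2}$ where \cite{GT} has only a logarithm.

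Our objective is to show that \emph{the bound of \cite{GT} is itself a potential}.
The whole theorem then reduces to one statement about one iteration. No two-sided
model error bound, argument by contradiction, sum over successful iterations or
counting lemma is needed, and there is no weight to tune. The simplification lies
in this reduction, and we claim no novelty for the ingredients. That small radii
are not reduced, and that accepted steps decrease the true objective, are
classical facts \cite[Theorem~8.4.3 and p.~401]{CGT00}, which we reprove in one
display each. The logarithm in the potential is the one produced by the usual
counting lemma \cite[Lemma~2.3.1]{CGT22}, and its use follows the potential method
of amortized analysis \cite{Tarjan}. The only outside result we invoke is Taylor's
theorem.

We recall the algorithm in Section~\ref{algo-s}, prove the theorem in
Section~\ref{comp-s} and conclude in Section~\ref{concl-s}. The Appendix shows why
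one subscript in the statement of \cite{GT} has to be changed.

\section{A Trust-Region Method with Dynamic Accuracy}\label{algo-s}

We wish to minimize a smooth function $f:\mathbb{R}^n\to\mathbb{R}$. For any point
$x$ and tolerance $\omega>0$, we may request a value $\barf(x,\omega)$ such that
$|\barf(x,\omega)-f(x)|\leq\omega$. Gradients may be requested to a given relative
accuracy. Algorithm~2.1 is the method of \cite{GT} in lighter
notation\footnote{The first two intervals in Step~5 are open on the right in
\cite{GT}. Closing them only adds to the runs covered.}: $g_k$ is the approximate
gradient and $p_k$ the decrease predicted by the quadratic model.

\boxit{\smallskip
{\bf Algorithm 2.1: TR1DA \cite{GT}}
\begin{description}
\item[Step 0: Initialization.] The data are $x_0$, $\Delta_0>0$, $\omega_0>0$,
$\epsilon\in(0,1]$ and positive constants with
\begin{equation}\label{consts}
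2\eta_0<\eta_1\leq\eta_2<1,\qquad
\gamma_1\leq\gamma_2<1\leq\gamma_3,\qquad
\eta_0+\kappa_g<\half(1-\eta_2).
\end{equation}
Set $\beps=\epsilon/(1+\kappa_g)$, $f_0=\barf(x_0,\omega_0)$ and $k=0$.

\item[Step 1: Gradient.] If $k>0$ and $x_k=x_{k-1}$, keep $g_k=g_{k-1}$. Otherwise
obtain $g_k$ with
\begin{equation}\label{gerr}
\|g_k-\nabla f(x_k)\|\leq\kappa_g\|g_k\|.
\end{equation}
Stop if $\|g_k\|\leq\beps$.

\item[Step 2: Trial step.] Choose a symmetric matrix $H_k$ and a step $s_k$ with
$\|s_k\|\leq\Delta_k$ and
\begin{equation}\label{cauchy}
p_k\eqdef-g_k^Ts_k-\half s_k^TH_ks_k
\geq\half\|g_k\|\min\left[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right].
\end{equation}

\item[Step 3: Function values.] Choose $\omega_k^+\in(0,\eta_0p_k]$ and set
$f_k^+=\barf(x_k+s_k,\omega_k^+)$. If $\omega_k^+<\omega_k$, overwrite $f_k$ with
$\barf(x_k,\omega_k^+)$.

\item[Step 4: Acceptance.] Let $\rho_k=(f_k-f_k^+)/p_k$ and set
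\[
(x_{k+1},f_{k+1},\omega_{k+1})=
\begin{cases}
(x_k+s_k,f_k^+,\omega_k^+)&\text{if }\rho_k\geq\eta_1\text{ (successful iteration)},\\
(x_k,f_k,\omega_k)&\text{otherwise}.
\end{cases}
\]

\item[Step 5: Radius.] Choose
\[
\Delta_{k+1}\in
\begin{cases}
{[\Delta_k,\gamma_3\Delta_k]}&\text{if }\rho_k\geq\eta_2,\\
{[\gamma_2\Delta_k,\Delta_k]}&\text{if }\eta_1\leq\rho_k<\eta_2,\\
{[\gamma_1\Delta_k,\gamma_2\Delta_k]}&\text{if }\rho_k<\eta_1,
\end{cases}
\]
and return to Step~1 with $k+1$ in place of $k$.
\end{description}}

Two properties can be read off this description. First, \eqref{gerr} holds for
every $k$, so that $\|\nabla f(x_k)\|\leq(1+\kappa_g)\|g_k\|\leq\epsilon$ when the
algorithm stops. Second, the error in the stored value $f_k$ is always at most
$\omega_k$, since Step~0 makes this true and Steps~3 and 4 preserve it. After
Step~3, both $f_k$ and $f_k^+$ thus have error at most $\omega_k^+\leq\eta_0p_k$.
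As $f_k-f_k^+=\rho_kp_k$, this gives
\begin{equation}\label{ferr}
(\rho_k-2\eta_0)\,p_k\;\leq\;f(x_k)-f(x_k+s_k)\;\leq\;(\rho_k+2\eta_0)\,p_k.
\end{equation}

\section{Complexity from a Single Iteration}\label{comp-s}

Our assumptions are those of \cite{GT}.
\begin{description}
\item[AS.1:] $f$ is of class $C^2$ and $\|\nabla^2f(x)\|\leq\kappa_\nabla$ on $\mathbb{R}^n$.
\item[AS.2:] $\|H_k\|\leq\kappa_H$ for every $k$.
\item[AS.3:] $f(x)\geq\klow$ on $\mathbb{R}^n$.
\end{description}
By Taylor's theorem, AS.1 implies that, for all $x$ and $s$,
\begin{equation}\label{taylor}
f(x+s)-f(x)\leq\nabla f(x)^Ts+\half\kappa_\nabla\|s\|^2.
\end{equation}
Define
\begin{equation}\label{theta}
\kappa\eqdef1+\max[\kappa_H,\kappa_\nabla],\qquad
c\eqdef\half(1-\eta_2)-\eta_0-\kappa_g\in(0,\half),\qquad
\theta\eqdef\frac{\gamma_1c}{\kappa(1+\kappa_g)}.
\end{equation}
This is the constant $\theta$ of \cite[(A.5)]{GT}, except that $\eta_1$ is printed
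there in place of $\eta_2$. The proof of \cite[Lemma~A.3]{GT} needs $\eta_2$, and
the Appendix shows that the theorem is false in general with $\eta_1$.

Write $L(t)=\log t/|\log\gamma_2|$, so that $L(\gamma_2)=-1$ and
$L(\gamma_3)\geq0$. The two bounds to be proved, with $(x_k,\Delta_k)$ substituted
for $(x_0,\Delta_0)$, are
\begin{equation}\label{pot}
\sigma_k\eqdef\frac{f(x_k)-\klow}{\half(\eta_1-2\eta_0)\,\beps\,\theta\epsilon}
\qquad\text{and}\qquad
\tau_k\eqdef\bigl(1+L(\gamma_3)\bigr)\,\sigma_k
+L\Bigl(\frac{\Delta_k}{\theta\epsilon}\Bigr).
\end{equation}

\boxit{\begin{lemma}\label{step-l}\rm
Under AS.1--AS.3, let $k$ be an iteration at which the algorithm does not stop and
$\Delta_k\geq\theta\epsilon$. Then
\[
\Delta_{k+1}\geq\theta\epsilon\qquad\text{and}\qquad\tau_{k+1}\leq\tau_k-1.
\]
If the iteration is successful, then also $\sigma_{k+1}\leq\sigma_k-1$.
\end{lemma}}

\begin{proof}
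Let $r=c\|g_k\|/\kappa$. Because $\|g_k\|>\beps$, we have
$r\geq\gamma_1r\geq\theta\epsilon$. Because $c<1$ and $1+\|H_k\|\leq\kappa$,
\eqref{cauchy} gives
\begin{equation}\label{pred}
p_k\geq\half\|g_k\|\min[r,\Delta_k].
\end{equation}

If $\Delta_k\geq r$, then $\Delta_{k+1}\geq\gamma_1r\geq\theta\epsilon$. Otherwise
$\kappa\Delta_k\leq c\|g_k\|$, and
\begin{align*}
(1-\rho_k-2\eta_0)\,p_k
&\leq f(x_k+s_k)-f(x_k)+p_k
&&\text{by \eqref{ferr}}\\
&\leq(\nabla f(x_k)-g_k)^Ts_k+\kappa\|s_k\|^2
&&\text{by \eqref{taylor} and AS.2}\\
&\leq(\kappa_g+c)\|g_k\|\Delta_k
&&\text{by \eqref{gerr} and }\|s_k\|\leq\Delta_k\\
&\leq(1-\eta_2-2\eta_0)\,p_k
&&\text{by \eqref{pred} and \eqref{theta}}.
\end{align*}
Hence $\rho_k\geq\eta_2$, and $\Delta_{k+1}\geq\Delta_k\geq\theta\epsilon$ again.

If the iteration is unsuccessful, the first term of $\tau_k$ is unchanged, and the
second falls by at least one since $\Delta_{k+1}\leq\gamma_2\Delta_k$. If it is
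successful, \eqref{ferr} and \eqref{pred} give
\[
f(x_k)-f(x_{k+1})\geq(\eta_1-2\eta_0)\,p_k
\geq\half(\eta_1-2\eta_0)\,\beps\,\theta\epsilon,
\]
that is, $\sigma_{k+1}\leq\sigma_k-1$. The first term of $\tau_k$ then falls by at
least $1+L(\gamma_3)$, while the second rises by at most $L(\gamma_3)$.
\end{proof}

\boxit{\begin{theorem}\label{comp-t}\rm
Let AS.1--AS.3 hold and let $\Delta_0\geq\theta\epsilon$, with $\theta$ given by
\eqref{theta}. Then TR1DA stops at a point $x_k$ with
$\|\nabla f(x_k)\|\leq\epsilon$. Its numbers of successful iterations and of all
iterations are respectively at most
\[
\tauS\eqdef\frac{2(f(x_0)-\klow)(1+\kappa_g)}{(\eta_1-2\eta_0)\,\theta\,\epsilon^2}
\]
and
\[
\tautot\eqdef\tauS\left(1-\frac{\log\gamma_3}{\log\gamma_2}\right)
+\frac{1}{|\log\gamma_2|}\log\left(\frac{\Delta_0}{\theta\epsilon}\right).
\]
After the initial computation of $f_0$ and $g_0$, it requests at most $\tautot$
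approximate gradients and at most $2\tautot$ approximate function values.
\end{theorem}}

\begin{proof}
By induction, Lemma~\ref{step-l} applies to every iteration performed, and every
radius generated is at least $\theta\epsilon$. With AS.3, this gives
$\tau_k\geq\sigma_k\geq0$ throughout. Now $\tau_k$ starts at $\tautot$ and loses at
least one per iteration, while $\sigma_k$ starts at $\tauS$, loses at least one per
successful iteration and is otherwise constant. Both iteration bounds follow. The
algorithm therefore stops, and $\|\nabla f(x_k)\|\leq\epsilon$ when it does.
Finally, each iteration calls for at most two function values and one new gradient.
\end{proof}

This completes the analysis. We add two remarks, on which it does not depend.

The statement in \cite{GT} does not set the two initial evaluations aside. One must
do so if the algorithm stops at once, as $\tautot$ may then be zero. \emph{In every
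other case the same bounds also cover them.} Indeed, suppose that $K\geq1$
iterations are performed and let $k=K-1$. Since $\kappa_g<\half$, \eqref{gerr}
gives $\|\nabla f(x_k)\|\geq\half\beps$. Using \eqref{taylor} with
$s=-\nabla f(x_k)/\kappa$, and then
$(\eta_1-2\eta_0)c\leq\half\eta_2(1-\eta_2)\leq\frac18$, we obtain
\[
f(x_k)-\klow\geq\frac{\|\nabla f(x_k)\|^2}{2\kappa}
\geq\frac{\beps^{\,2}}{8\kappa}
\geq(\eta_1-2\eta_0)\,\beps\,\theta\epsilon.
\]
Thus $2\leq\sigma_k\leq\tau_k\leq\tautot-k$, or $K+1\leq\tautot$. The complete run
uses at most $K+1\leq\tautot$ gradients and $2K+1\leq2\tautot$ function values.

The hypotheses can also be relaxed. AS.1 enters only through \eqref{taylor}, so a
$\kappa_\nabla$-Lipschitz gradient suffices. Moreover, a run of the algorithm
remains a valid run when $\gamma_1$ is replaced by any smaller positive number. As
$\theta$ is proportional to $\gamma_1$, Theorem~\ref{comp-t} holds for every
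$\Delta_0>0$ with $\min[\theta,\Delta_0/\epsilon]$ in place of $\theta$.

\section{Conclusions and Perspectives}\label{concl-s}

The complexity theorem for TR1DA follows from the fact that an iteration preserves
its hypothesis $\Delta_k\geq\theta\epsilon$ and lowers its bound by at least one.
The errors in the function values enter only through \eqref{ferr}, and smoothness
only through the one-sided inequality \eqref{taylor}.

We have considered only first-order points and deterministic error bounds. It would
be interesting to know whether the potential \eqref{pot} also shortens the analysis
for higher-order criticality \cite{CGT20}, or for models that are accurate only
with some probability \cite{BCMS}.

\appendix
\section*{Appendix: The Constant $\theta$ Must Involve $\eta_2$}

Let $\tilde\theta$ be the constant printed in \cite[(A.5)]{GT}, obtained by writing
$\eta_1$ for $\eta_2$ in \eqref{theta}. It equals $\theta$ when $\eta_1=\eta_2$. We
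show that Theorem~\ref{comp-t} does not hold in general with $\tilde\theta$ in
place of $\theta$.

Fix an integer $N\geq1$. Take $f(x)=\half x^2$ on $\mathbb{R}$, $x_0=5$,
$\epsilon=1$ and $H_k=0$, so that we may use $\kappa=2$ and $\klow=0$. Let all
evaluations be exact, which meets every accuracy request. The constants
\[
\eta_1=\half,\qquad\eta_2=1-\frac1{10N},\qquad\eta_0=\kappa_g=\frac1{80N},\qquad
\gamma_1=\gamma_2=\half,\qquad\gamma_3=2
\]
satisfy \eqref{consts}. For $0\leq k\leq N$, set
\[
\Delta_k=\frac1N+2^{-k},\qquad s_k=-\Delta_k,\qquad x_k=3-\frac kN+2^{1-k}.
\]
Then $2<x_k\leq5$ and $1/N<\Delta_k\leq2$. In particular
$g_k=f'(x_k)=x_k>\epsilon$, so the stopping test fails. The predicted decrease
$p_k=x_k\Delta_k$ satisfies \eqref{cauchy}, and
\[
\rho_k=1-\frac{\Delta_k}{2x_k}\in(\eta_1,\eta_2).
\]
For $k<N$ we have $x_{k+1}=x_k+s_k$ and
$\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k)$, as Steps~4 and 5 require, even with
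the half-open interval of \cite{GT}. This run therefore performs $N$ successful
iterations without reaching a point where $|f'|\leq\epsilon$.

On the other hand,
\[
\tilde\theta=\frac{\frac14-\frac1{40N}}{4\left(1+\frac1{80N}\right)}
\in\left[\frac1{18},\frac1{16}\right],
\]
so that $\Delta_0\geq\tilde\theta\epsilon$. The bounds computed with $\tilde\theta$
would satisfy, for every $N$,
\[
\tauS\leq25\cdot\frac{81}{80}\cdot\frac{40}{19}\cdot18<960
\qquad\text{and}\qquad
\tautot<2\cdot960+\log_236<1926.
\]
Both are violated for $N=2000$. With \eqref{theta}, in contrast, $c=1/(40N)$ and
the bounds of Theorem~\ref{comp-t} are ${\cal O}(N)$, so that these examples attain
them up to a constant factor.

\end{document}
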